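# Optimal Stability and Power Sums of Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the spectral abscissa over an affine set of complex square matrices. Burke, Lewis, and Overton proved that a nondegenerate critical point of this problem moves smoothly, and keeps its active Jordan structure, when the problem is slightly perturbed. We give a short, self-contained proof of their theorem. It needs no Arnold form, no explicit formula for the subgradients of the spectral abscissa, and no subdifferential regularity. Our tools are power sums of eigenvalues, one elementary inequality, and the implicit function theorem.

*AMS classification:* 15A42, 90C31, 49J52, 93D09.

*Key words and phrases:* Eigenvalue optimization, Spectral abscissa, Jordan form, Sensitivity analysis, Power sums.

## 1. Introduction

A basic task in control is to tune a matrix $X$ so that solutions of $\dot u=Xu$ decay as fast as possible. Eigenvalues often coalesce at the optimum. Generalizing their example in [**4**], Burke, Lewis, and Overton [**3**] showed that, at a nondegenerate critical point, the pattern of coalescence survives small changes in the data. Our purpose is to give an elementary proof of that theorem.

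We work in the space $\mathbf{M^n}$ of complex $n$-by-$n$ matrices, with the real inner product $\operatorname{Re}\operatorname{tr}(X^*Y)$. "Smooth" means $C^\infty$ in the real sense. The *spectral abscissa* $\alpha(X)$ is the maximum real part of an eigenvalue of $X$, and the eigenvalues attaining it are *active*. If each active eigenvalue has just one Jordan block, then $X$ *has nonderogatory spectral abscissa*. In that case the *active manifold* $\mathcal M$ at $X$ consists of the nearby matrices whose active eigenvalues have the same list of algebraic multiplicities as those of $X$. We prove below that $\mathcal M$ is a manifold on which $\alpha$ is smooth.

Let $\mathbf E$ be a Euclidean space and $\Phi\colon\mathbf E\to\mathbf{M^n}$ a real-linear map, with range $R(\Phi)$ and adjoint $\Phi^*$. We call $\Phi$ *transversal* to $\mathcal M$ at $X$ if the nullspace $N(\Phi^*)$ meets the normal space $N_{\mathcal M}(X)$ only at zero. A *strong minimizer* of a smooth function on a manifold is a point near which the function grows at least quadratically.

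Subgradients are those of [**11**]. For a continuous function $f$, a vector $y$ is a *regular subgradient* at $x$ if
$$f(x')\ge f(x)+\langle y,x'-x\rangle+o(\|x'-x\|).$$
The set $\partial f(x)$ consists of all limits of regular subgradients at points converging to $x$. We write ri for the interior of a set relative to its affine span. The following definition is from [**3**].

**Definition 1.1.** Let $\Phi$ be injective. A matrix $X\in A+R(\Phi)$ is a **nondegenerate critical point** for the problem $\inf_{A+R(\Phi)}\alpha$ if:

(i) $X$ has nonderogatory spectral abscissa;

(ii) $\Phi$ is transversal at $X$ to the active manifold $\mathcal M$;

(iii) $0\in\operatorname{ri}\Phi^*\partial\alpha(X)$;

(iv) $X$ is a strong minimizer of $\alpha$ on $\mathcal M\cap(A+R(\Phi))$.

The proof in [**3**] that such points persist has two substantial inputs. One is Arnold's normal form [**1**], whose coefficients must be shown to be unique and then differentiated. The other is the theorem of Burke and Overton [**7**] that computes $\partial\alpha(X)$ and establishes the subdifferential regularity of $\alpha$. Lewis's theory of partly smooth functions [**10**] puts the sensitivity argument in a general setting, but regularity is one of its hypotheses. Burke and Eaton [**2**] give another route to regularity, using the Arnold form and the variational analysis of polynomial roots begun in [**8**] and simplified in [**5**].

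We avoid both inputs. Near a matrix with nonderogatory spectral abscissa we write
$$\alpha=\beta+h\circ F,$$
where $\beta$ is smooth, $F$ is a submersion with zero set $\mathcal M$, and $h$ is continuous. At every point of $\mathcal M$, condition (iii) then concerns *one and the same set* $K=\partial h(0)$. We never compute $K$. We need only know that it has nonempty interior, for then (iii) says that a Lagrange multiplier lies in a fixed open set.

Several ingredients have precedents. Shapiro [**12**] studies sensitivity for similar compositions in which the outer function is convex and positively homogeneous; in general our $h$ is neither. Passing to the active factor of the characteristic polynomial is central to [**2**], and deforming a Jordan block through companion matrices is classical (see [**1**]). The special role of the second-order coefficient appears in the work of Levantovskii [**9**] and of Burke and Overton [**6**], and controlling all the roots by the sum of their squares is a familiar device for real-rooted polynomials. Our contribution is the observation that nonempty interior suffices, with a direct proof of that property. We use no result from these papers.

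## 2. Power Sums and the Active Manifold

Fix a matrix $\bar X$ with nonderogatory spectral abscissa. Let its distinct active eigenvalues be $\bar\lambda_1,\dots,\bar\lambda_p$, with multiplicities $m_1,\dots,m_p$, and put $m=\sum_j m_j$. For some invertible $\bar P$ we have
$$\bar P\bar X\bar P^{-1}=\operatorname{Diag}(\bar B,\ \bar\lambda_1I+J_1,\ \dots,\ \bar\lambda_pI+J_p),$$
where $J_j$ is the nilpotent Jordan block of size $m_j$. The block $\bar B$ carries the inactive eigenvalues; it may be absent, and it may be derogatory.

Choose small disjoint closed disks $D_j$ centered at the points $\bar\lambda_j$, lying strictly to the right of the spectrum of $\bar B$. For $X$ in a small open neighborhood $\Omega$ of $\bar X$, the interior of $D_j$ contains exactly $m_j$ eigenvalues $\lambda_{j1},\dots,\lambda_{jm_j}$, counted with multiplicity. We call these the $j$th *cluster*. All remaining eigenvalues lie strictly to the left of the disks. Let $\mathcal M$ be the set of matrices in $\Omega$ with the same active multiplicities as $\bar X$. Thus $X\in\mathcal M$ exactly when each cluster is a single point and these $p$ points have equal real parts.

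For $X\in\Omega$ define
$$\beta(X)=\frac1m\sum_{j,l}\operatorname{Re}\lambda_{jl},\qquad \nu_j(X)=\beta(X)+\frac{i}{m_j}\sum_l\operatorname{Im}\lambda_{jl},$$
and
$$F_{jk}(X)=\sum_l\bigl(\lambda_{jl}-\nu_j(X)\bigr)^k\qquad(1\le k\le m_j).$$
These functions are smooth, because the residue theorem gives
$$\sum_l(\lambda_{jl}-\nu)^k=\frac1{2\pi i}\oint_{\partial D_j}(t-\nu)^k\operatorname{tr}\bigl((tI-X)^{-1}\bigr)\,dt\qquad(\nu\in\mathbf C).$$
By the choice of $\beta$ and $\nu_j$, the map $F=(F_{jk})$ takes its values in the Euclidean space
$$\mathbf U=\Bigl\{u=(u_{jk})\in\mathbf C^m:\ u_{11},\dots,u_{p1}\text{ are real and have sum }0\Bigr\}.$$

Given $u\in\mathbf U$ and an index $j$, Newton's identities provide a unique monic polynomial of degree $m_j$ whose roots $w_{jl}(u)$ satisfy
$$\sum_l w_{jl}(u)^k=u_{jk}\qquad(1\le k\le m_j).$$
Its coefficients are polynomials in $u$, and at $u=0$ it is $t^{m_j}$. Hence the function
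$$h(u)=\max_{j,l}\operatorname{Re}w_{jl}(u)$$
is continuous on $\mathbf U$, with $h(0)=0$.

**Theorem 2.1** (Decomposition). *If $\Omega$ is small enough, then:*

(a) *$\alpha=\beta+h\circ F$ on $\Omega$, and $\mathcal M=F^{-1}(0)$;*

(b) *the derivative $DF(X)\colon\mathbf{M^n}\to\mathbf U$ is onto for every $X\in\Omega$;*

(c) *every $X\in\mathcal M$ has nonderogatory spectral abscissa.*

*Proof.* (a) For $u=F(X)$, the roots $w_{jl}(u)$ are the numbers $\lambda_{jl}-\nu_j(X)$. Since $\operatorname{Re}\nu_j=\beta$, the formula for $\alpha$ follows. Moreover, $u=0$ exactly when $\lambda_{jl}=\nu_j(X)$ for all $j$ and $l$, that is, when $X\in\mathcal M$.

(b) Let $C_j(u)$ be the companion matrix, with ones on the superdiagonal, of the polynomial with roots $w_{jl}(u)$. Then $C_j(0)=J_j$, so the smooth map
$$S(u)=\bar P^{-1}\operatorname{Diag}\bigl(\bar B,\ \bar\lambda_1I+C_1(u),\ \dots,\ \bar\lambda_pI+C_p(u)\bigr)\bar P$$
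satisfies $S(0)=\bar X$. For small $u$, the $j$th cluster of $S(u)$ consists of the numbers $\bar\lambda_j+w_{jl}(u)$. The conditions defining $\mathbf U$ give $\nu_j(S(u))=\bar\lambda_j$, and therefore $F(S(u))=u$. Hence $DF(\bar X)$ is onto, and so is $DF(X)$ for nearby $X$.

(c) The matrix $X-\nu_j(X)I$ has rank $n-1$ at $\bar X$, and hence rank at least $n-1$ nearby. On $\mathcal M$, the active eigenvalues are the numbers $\nu_j(X)$. □

Consequently $\mathcal M$ is a manifold, it is the active manifold at each of its points, and $\alpha=\beta$ on it. Its normal space at $X$ is the range of the injective map $DF(X)^*$.

The only estimate we need is the next one.

**Lemma 2.2** (Interior Subgradients). *The set $K=\partial h(0)$ has nonempty interior in $\mathbf U$.*

*Proof.* Define the linear function $\ell(u)=\sum_{j:\,m_j\ge2}\operatorname{Re}u_{j2}$. Take $u$ so small that all the roots $w_{jl}=x_{jl}+iy_{jl}$ have modulus at most $1$, and put
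$$a=\sum_{j,l}|x_{jl}|,\qquad b=\sum_{j,l}y_{jl}^2.$$
The numbers $x_{jl}$ have sum zero and maximum $h(u)$, so $a\le2m\,h(u)$. When $m_j=1$, the root $w_{j1}=u_{j1}$ is real and contributes nothing to $b$. Hence
$$\ell(u)=\sum_{j:\,m_j\ge2}\ \sum_l(x_{jl}^2-y_{jl}^2)\le a-b.$$
Also $|u_{j1}|\le a$, and for $k\ge2$ we have $|u_{jk}|\le\sum_l|w_{jl}|^2\le a+b$. Adding these bounds gives
$$\ell(u)+\max_{j,k}|u_{jk}|\ \le\ 2a\ \le\ 4m\,h(u). \tag{2.3}$$
So for every $\eta\in\mathbf U$ with $\sum_{j,k}|\eta_{jk}|\le1$, the linear function $(\ell+\langle\eta,\cdot\rangle)/4m$ lies below $h$ near zero. Since $h(0)=0$, its gradient $(\nabla\ell+\eta)/4m$ belongs to $K$. □

**Lemma 2.4** (Subgradients Along the Manifold). *For every $X\in\mathcal M$,*
$$\partial\alpha(X)=\nabla\beta(X)+DF(X)^*K.$$

*Proof.* By their defining inequality, regular subgradients transform like gradients when we add a smooth function or make a smooth change of coordinates. By continuity of the derivatives, so do their limits. Since $DF(X)$ is onto, there are coordinates $(u,v)$ near $X$ with $u=F$. In these coordinates $\alpha-\beta$ is the function $(u,v)\mapsto h(u)$. Its regular subgradients at $(u,v)$ are exactly the pairs $(\theta,0)$ with $\theta$ a regular subgradient of $h$ at $u$. Its subdifferential at any point with $u=0$ is therefore $K\times\{0\}$. Transforming back proves the formula. □

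## 3. Linearly Parametrized Problems

We now express conditions (ii) and (iii) of Definition 1.1 in terms of $F$ and $K$.

**Proposition 3.1** (Multipliers). *Let $\Phi$ be injective, let $X\in\mathcal M\cap(A+R(\Phi))$, and put $L=DF(X)\Phi$. Then $\Phi$ is transversal to $\mathcal M$ at $X$ if and only if $L$ is onto. If this holds and $X$ is a critical point of $\alpha$ on $\mathcal M\cap(A+R(\Phi))$, then*
$$0\in\operatorname{ri}\Phi^*\partial\alpha(X)\quad\Longleftrightarrow\quad\theta(X,\Phi)\in\operatorname{int}K,$$
*where*
$$\theta(X,\Phi)=-(LL^*)^{-1}L\,\Phi^*\nabla\beta(X). \tag{3.2}$$

*Proof.* Transversality says that $\Phi^*$ is injective on the range of $DF(X)^*$. This means that $L^*=\Phi^*DF(X)^*$ is injective, or equivalently that $L$ is onto.

In that case, near the parameter of $X$, the solutions $z$ of $F(A+\Phi z)=0$ form a manifold whose tangent space at that parameter is $N(L)$. Since $\alpha=\beta$ on $\mathcal M$, criticality says that $\Phi^*\nabla\beta(X)$ is orthogonal to $N(L)$. Thus the affine map
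$$\theta\mapsto\Phi^*\nabla\beta(X)+L^*\theta$$
has a zero, which must be (3.2). This map is injective, and by Lemma 2.4 it carries $K$ onto $\Phi^*\partial\alpha(X)$. It therefore carries $\operatorname{ri}K$ onto $\operatorname{ri}\Phi^*\partial\alpha(X)$. Finally, $\operatorname{ri}K=\operatorname{int}K$ by Lemma 2.2. □

Nothing changes if one reserves the symbol ri for convex sets. Under transversality, all the sets $\Phi^*\partial\alpha(X)$ above are injective affine images of $K$, so if one is convex then all are.

## 4. Perturbation

We can now prove the theorem of [**3**, Theorem 4.1].

**Theorem 4.1** (Persistence of Active Jordan Form). *Let $\bar\Phi$ be injective, and let $\bar X$ be a nondegenerate critical point for $\inf_{\bar A+R(\bar\Phi)}\alpha$, with active manifold $\mathcal M$. There is a neighborhood of $\bar X$ in which, for all $(A,\Phi)$ close to $(\bar A,\bar\Phi)$, the smooth function $\alpha|_{\mathcal M\cap(A+R(\Phi))}$ has exactly one critical point. This point depends smoothly on $(A,\Phi)$, is a nondegenerate critical point for $\inf_{A+R(\Phi)}\alpha$, and has the same active Jordan structure as $\bar X$.*

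*Proof.* Write $d=(A,\Phi)$, $\bar d=(\bar A,\bar\Phi)$, and $\bar X=\bar A+\bar\Phi\bar z$. By Proposition 3.1, the map $\bar L=DF(\bar X)\bar\Phi$ is onto. Let $T$ be its nullspace. (If $T$ or $\mathbf U$ is zero, the corresponding steps below are vacuous.)

We first parametrize the feasible part of $\mathcal M$. Consider the equation
$$F\bigl(A+\Phi(\bar z+v+s)\bigr)=0\qquad(v\in T,\ s\in T^\perp).$$
At $(v,s,d)=(0,0,\bar d)$, its derivative in $s$ is the isomorphism $\bar L|_{T^\perp}$. By the implicit function theorem, the nearby solutions are given by a smooth function $s=s(v,d)$. Put
$$X(v,d)=A+\Phi\bigl(\bar z+v+s(v,d)\bigr).$$
For $d$ near $\bar d$, the map $\Phi$ is injective, and a matrix $X\in A+R(\Phi)$ has parameter $z=(\Phi^*\Phi)^{-1}\Phi^*(X-A)$. So $z$, and with it the components $v$ and $s$ of $z-\bar z$, depend smoothly on $(X,d)$. Hence $X(\cdot,d)$ is a smooth chart for $\mathcal M\cap(A+R(\Phi))$, and every point of that set with $(X,d)$ near $(\bar X,\bar d)$ arises from a small $v$.

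In this chart the spectral abscissa is the smooth function $\varphi(v,d)=\beta(X(v,d))$. By Taylor's theorem, a point is a strong minimizer exactly when $\nabla_v\varphi=0$ and $\nabla_v^2\varphi$ is positive definite there. By (iv), both conditions hold at $(0,\bar d)$. The implicit function theorem now shows that, for $d$ near $\bar d$, the equation $\nabla_v\varphi(v,d)=0$ has exactly one solution $v(d)$ in a fixed neighborhood of zero, and that $v(d)$ is smooth. Thus $X(d)=X(v(d),d)$ is the unique critical point near $\bar X$, and it is smooth in $d$.

It remains to check Definition 1.1 at $X(d)$, for $d$ near $\bar d$.

(i) Since $X(d)\in\mathcal M$, Theorem 2.1(c) shows that its active eigenvalues have single Jordan blocks, of sizes $m_1,\dots,m_p$. Its active manifold is $\mathcal M$.

(ii) The map $DF(X(d))\Phi$ is close to $\bar L$, so it is onto, and Proposition 3.1 gives transversality.

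(iii) The multiplier $\theta(X(d),\Phi)$ is continuous in $d$, by (3.2). By Proposition 3.1 it lies in the open set $\operatorname{int}K$ when $d=\bar d$, so it lies there for nearby $d$. The same proposition now gives $0\in\operatorname{ri}\Phi^*\partial\alpha(X(d))$.

(iv) The Hessian $\nabla_v^2\varphi(v(d),d)$ remains positive definite, by continuity. □

The proof is complete. The next two remarks only reconcile our terminology with that of [**3**].

**Remark 4.2** (The Two Definitions of $\mathcal M$). Our definition is the intrinsic one from the introduction of [**3**]. The formal definition there uses the Arnold form, whose $j$th block is $c_0I+H$ with
$$H=J_j+\sum_{q=1}^{m_j-1}c_q(J_j^*)^q.$$
It requires that $c_q=0$ for $q\ge1$ in every block, and that the numbers $c_0$ have equal real parts. This is the same set. Indeed, $\operatorname{tr}H=0$, so the cluster is a single point exactly when $H$ is nilpotent. If $q\ge1$ is the first index with $c_q\ne0$, then $\operatorname{tr}H^{q+1}=(q+1)(m_j-q)c_q\neq0$, so $H$ is not nilpotent.

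**Remark 4.3** (Nearby Jordan Bases). The similarity exhibiting the active Jordan structure can be taken close to $\bar P$. Let $\Pi_j$ be the spectral projection of $X$ for the disk $D_j$, and put $\Pi_0=I-\sum_j\Pi_j$. In $\bar P^{-1}$, apply $\Pi_0$ to the columns belonging to $\bar B$. Replace the $j$th Jordan chain, whose last column we call $e_j$, by the vectors $(X-\nu_j(X)I)^{m_j-l}\Pi_je_j$ for $l=1,\dots,m_j$. The resulting matrix $Q$ is smooth in $X$ and equals $\bar P^{-1}$ at $\bar X$, so it is invertible nearby. For $X\in\mathcal M$ we have $(X-\nu_jI)^{m_j}\Pi_j=0$, and hence
$$Q^{-1}XQ=\operatorname{Diag}(B,\ \nu_1I+J_1,\ \dots,\ \nu_pI+J_p),$$
with $B$ close to $\bar B$.

## 5. Examples

We close by illustrating the construction at a double eigenvalue.

**Example 5.1** (A Two-by-Two Block). Let $\bar X=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. Identifying $\mathbf U$ with $\mathbf C$, we have
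$$\beta(X)=\tfrac12\operatorname{Re}\operatorname{tr}X,\qquad F(X)=\tfrac12(\operatorname{tr}X)^2-2\det X,\qquad h(u)=\tfrac12\sqrt{|u|+\operatorname{Re}u}.$$
The function $h$ is neither convex nor Lipschitz near zero. It vanishes on the negative real axis, so the linear term in (2.3) cannot be dropped.

Write $u=2(x+iy)^2$ with $x=h(u)\ge0$. If $\operatorname{Re}\theta\ge0$, then for small $u$,
$$\langle\theta,u\rangle=2(x^2-y^2)\operatorname{Re}\theta+4xy\operatorname{Im}\theta\le x.$$
Hence $K$ contains the right half-plane.

**Example 5.2** (A Persistent Double Eigenvalue). Consider the problem
$$\inf\left\{\alpha\begin{bmatrix}z&1\\-z&0\end{bmatrix}:\ z\in\mathbf C\right\}$$
at $z=0$. On this family, $\beta=\frac12\operatorname{Re}z$ and $F=\frac12z^2-2z$. So $L$ is multiplication by $-2$, which is onto, and the feasible part of $\mathcal M$ is locally a single point. Conditions (i), (ii), and (iv) follow. The multiplier (3.2) is $\theta=\frac14$, which lies in $\operatorname{int}K$ by Example 5.1, so (iii) holds too. By Theorem 4.1, every nearby problem has a nondegenerate critical point consisting, up to similarity, of one two-by-two Jordan block.

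## References

[1] V. I. Arnold, On matrices depending on parameters, *Russian Math. Surveys*, **26** (1971), 29–43.

[2] J. V. Burke and J. Eaton, Variational analysis of convexly generated spectral max functions, arXiv:1511.03687, 2015.

[3] J. V. Burke, A. S. Lewis, and M. L. Overton, Optimal stability and eigenvalue multiplicity, *Found. Comput. Math.*, **1** (2001), 205–225.

[4] J. V. Burke, A. S. Lewis, and M. L. Overton, Optimizing matrix stability, *Proc. Amer. Math. Soc.*, **129** (2001), 1635–1642.

[5] J. V. Burke, A. S. Lewis, and M. L. Overton, Variational analysis of the abscissa mapping for polynomials via the Gauss–Lucas theorem, *J. Global Optim.*, **28** (2004), 259–268.

[6] J. V. Burke and M. L. Overton, Stable perturbations of nonsymmetric matrices, *Linear Algebra Appl.*, **171** (1992), 249–273.

[7] J. V. Burke and M. L. Overton, Variational analysis of non-Lipschitz spectral functions, *Math. Programming*, **90** (2001), 317–351.

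[8] J. V. Burke and M. L. Overton, Variational analysis of the abscissa mapping for polynomials, *SIAM J. Control Optim.*, **39** (2001), 1651–1676.

[9] L. V. Levantovskii, The boundary of a set of stable matrices, *Russian Math. Surveys*, **35**:2 (1980), 249–250.

[10] A. S. Lewis, Active sets, nonsmoothness, and sensitivity, *SIAM J. Optim.*, **13** (2002), 702–725.

[11] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[12] A. Shapiro, On a class of nonsmooth composite functions, *Math. Oper. Res.*, **28** (2003), 677–692.
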